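# Coverage Maximization with Limited Function Access and Nearly Convex Footprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of selecting $n$ sensors to maximize the volume they cover when the objective can be evaluated only on sets of at most $k$ sensors. We assume only that each footprint fills a fixed fraction $\beta$ of some convex body in $\mathbb R^d$. Sizes, orientations and overlaps are arbitrary and are not revealed. In the plane, we show that the pessimistic greedy algorithm of Downie, Gharesifard and Smith, which uses pairwise information, has approximation ratio $\Theta(1/\log n)$. For $\beta<1$, no algorithm does better by more than a constant factor, even with $k=n^{1/2-\varepsilon}$. In dimension $d\ge3$ the same algorithm has ratio $\Theta(n^{-(d-2)/(d-1)})$, and every pairwise algorithm loses a polynomial factor, even on ellipsoids. For $d=3$ we give a polynomial-time algorithm that uses triples and has ratio $\Omega(n^{-\varepsilon})$ for any fixed $\varepsilon>0$. Thus the smallest query size that avoids a polynomial loss is two in the plane and three in space. The last guarantee rests on the Kakeya estimate of Wang and Zahl, and we show that any such guarantee for small $\beta$ implies a tube doubling estimate.

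## I. Introduction

Sensor placement and many related planning problems ask for $n$ elements that maximize a monotone submodular function. Given a value oracle, the greedy algorithm finds a $(1-1/e)$-approximation [1]. Downie, Gharesifard and Smith [2] asked what remains possible when only sets of size at most $k$ can be evaluated. They showed that in general no ratio better than $k/n$ can be guaranteed, and they proposed two greedy algorithms that use only singletons and pairs.

Consider choosing among candidate poses for a team of cameras. We can measure the area that one camera sees and the area that two cameras share, but we have no map of the fields of view. Some views are long and narrow, some are partly occluded, and many nearly coincide. The *pessimistic* algorithm of [2] repeatedly picks the camera whose area exceeds the sum of its overlaps with earlier picks by the most. It performed well in the coverage experiments of [2]. However, its a priori guarantee depends on a curvature parameter, and a single pair of coinciding views reduces that guarantee to about $2/n$.

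In this paper we ask whether the geometry of the footprints can replace curvature assumptions, and how large the queries must then be. The answer depends on the dimension, and it is governed by Kakeya-type configurations of thin convex sets.

*Statement of Contributions:* We study volume coverage by footprints that each fill a fraction $\beta$ of a convex body in $\mathbb R^d$. The table summarizes our bounds for fixed $d$, $\beta$ and $\varepsilon>0$. The algorithms are deterministic and run in polynomial time. The impossibility results allow randomization and unlimited computation.

| Setting | Ratio achieved | No algorithm exceeds |
|---|---|---|
| $d=2$, $\beta<1$, $2\le k\le n^{1/2-\varepsilon}$ | $\Omega(1/\log n)$ | $O(1/\log n)$ |
| $d=2$, $\beta=1$, $k=2$ | $\Omega(1/\log n)$ | $O(1/\sqrt{\log n})$ |
| $d\ge3$, $k=2$ | $\Omega(n^{-(d-2)/(d-1)})$ | $O(n^{-(d-2)/(2d-2)})$ |
| $d=3$, $k=3$ | $\Omega(n^{-\varepsilon})$ | $O(1/\log n)$ if $\beta<1$ |

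The first three guarantees are achieved by the unmodified pessimistic algorithm. In the plane, with $\beta<1$, it is therefore optimal up to a constant even among algorithms that see every set of size $n^{0.49}$. The last guarantee is achieved by a new least-squares algorithm.

The second and third rows leave a gap for selecting a set. They leave none for estimating the optimal value from pairwise information, where we prove that the optimal factor is $\Theta(\log n)$ for $d=2$ and $\Theta(n^{(d-2)/(d-1)})$ for $d\ge3$.

*Related Work:* The guarantees in [2] and [3] are stated in terms of curvature. The pessimistic estimate builds on a redundancy bound of Corah and Michael [4]. Other restrictions on function access include queries of one fixed size [5] and random samples [6]. Our hard instances hide one good block among many, as in [6]. Geometric maximum coverage has been studied with the geometry given explicitly, for example in [7].

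For arbitrary sets, Linial and Nisan [8] showed that intersections of order about $\sqrt n$ are necessary and sufficient to estimate a union of $n$ sets within a constant factor. We use the polynomial duality behind their lower bound. Exact short inclusion–exclusion formulas are known for balls [9] and for translates of a strictly convex body [10], where the arrangement determines which terms to use. Our quantity $Q$ is a version of the second moment bound of Gallot [11] and Kounias [12].

Several of our tools come from harmonic analysis. The pessimistic rule is a close relative of the selection procedure of Córdoba and Fefferman [13]. Theorem III.4 is an $L^2$ argument in the style of Córdoba [14]. Its planar case can also be deduced from Katz's maximal theorem [15], and its exponent for $d\ge3$ appears in bounds for directional maximal operators [16]. Lemma II.5 modifies the Besicovitch construction of Keich [17]. The one deep result that we use is the volume estimate of Wang and Zahl [18], and it is needed only in Section IV.

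## II. Problem Definition and Inapproximability

We write $|\cdot|$ for the volume of a subset of $\mathbb R^d$ and for the cardinality of an index set. A convex body is a compact convex set with nonempty interior. Throughout, $d\ge2$, $n\ge2$, and logarithms are in base two. The positive constants $c,C$ may change from line to line, and depend only on $d$ unless stated otherwise. We set
$$\psi_2(n)=\log n,\qquad \psi_d(n)=n^{(d-2)/(d-1)}\quad(d\ge3).$$

**Definition II.1** ($\beta$-Convex Footprint). Let $0<\beta\le1$. A measurable set $F\subset\mathbb R^d$ is *$\beta$-convex* if there is a convex body $K\supseteq F$ with $|F|\ge\beta|K|$.

An instance is a finite set $X$ with a $\beta$-convex footprint $F_x\subseteq K_x$ for each $x\in X$. We wish to solve
$$\max_{S\subseteq X,\ |S|\le n} f(S),\qquad f(S)=\Big|\bigcup_{x\in S}F_x\Big|. \tag{1}$$
We denote an optimal solution by $S^*$, and write $f(x|S)=f(S\cup\{x\})-f(S)$.

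**Definition II.2** (Optimal Ratio). As in [2], an algorithm with *$k$-wise information* sees only the values $f(A)$ for $|A|\le k$. Let $\rho_{d,\beta}(k,n)$ be the supremum, over randomized algorithms with $k$-wise information, of the worst-case ratio $\mathbb E f(S)/f(S^*)$ over all instances.

By inclusion–exclusion, $k$-wise information is equivalent to the volumes of all intersections of at most $k$ footprints. The case $k=1$ has ratio $O(1/n)$, since $n$ disjoint unit balls can be hidden among $n^2$ copies of one unit ball.

**Remark II.3** (Unreliable Sensors). Suppose that sensor $x$ detects an event at $z$ with probability $p_x(z)$, which vanishes outside $K_x$. Let the demand density be $v(z)\in[0,1]$, and assume $\int p_xv\ge\beta|K_x|$. Then the expected detected demand is an objective of the form (1). To see this, take a cell of the arrangement of the $K_x$. For each nonempty $A\subseteq X$, reserve a separate piece of the cell whose volume is the expected demand in that cell detected by exactly the sensors in $A$. Let $F_x$ be the union of the pieces with $x\in A$.

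Our first negative result turns a compressed family of convex bodies into a hard instance.

**Proposition II.4.** *Let $0<\beta<\beta'\le1$, and let $K_1,\dots,K_N$ be convex bodies in $\mathbb R^d$ with union $U$. Let $E\subseteq U$ be measurable, with $|E\cap K_a|\ge\beta'|K_a|$ for all $a$. If $n\ge N\lceil 4k^2/(\beta'-\beta)\rceil$, then*
$$\rho_{d,\beta}(k,n)\le 3|E|/|U|.$$

*Proof.* We may assume that $|U|>3|E|$. Set
$$R=\Big\lceil\frac{4k^2}{\beta'-\beta}\Big\rceil,\qquad \kappa=\frac1{(\beta'-\beta)R},\qquad \gamma=1-\frac\beta{\beta'},\qquad L=\Big\lceil\frac{n|U|}{|E|}\Big\rceil.$$
The ground set is $X=[L]\times[N]\times[R]$, and we call $b$ the *block* of $x=(b,a,r)$. Partition $U\setminus E$ into measurable sets $P_a\subseteq K_a$, and partition each $P_a$ into $R$ parts $P_{a,r}$ of equal volume. Let $\theta_a=\beta'|P_a|/|E\cap K_a|$, which lies in $[0,1]$.

Markov's inequality for polynomials gives $|q'(0)|\le2k^2\max_{[0,1]}|q|$ when $\deg q\le k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le2k^2$ and
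$$\int t\,d\nu=1,\qquad \int t^j\,d\nu=0\quad(j=0,2,3,\dots,k).$$
Let $\mu=|\nu|/\|\nu\|$.

Fix a hidden block $b^*$. We define a random vector $\zeta\in\{0,1\}^X$. With probability $1-\gamma$, all its entries equal one. Otherwise, draw $(\sigma,t)\in\{\pm1\}^L\times[0,1]$ from the law
$$2^{-L}(\mu-2\kappa\sigma_{b^*}\nu),$$
which is a probability measure because $4\kappa k^2\le1$. Then set $\zeta_{(b,a,r)}=1$ independently with probability $t\theta_a\mathbf 1[\sigma_b=1]$.

Let $1\le|A|\le k$. Given $(\sigma,t)$, the probability that $\zeta=1$ on $A$ is a multiple of $t^{|A|}$. Hence $\nu$ contributes only when $|A|=1$. The uniform average of $\sigma_{b^*}\mathbf 1[\sigma_b=1]$ is $\frac12\mathbf 1[b=b^*]$. Therefore
$$\Pr(\zeta=1\text{ on }A)=\begin{cases}p(A)-\gamma\kappa\theta_a,&A=\{(b^*,a,r)\},\\ p(A),&\text{otherwise},\end{cases}\tag{2}$$
where $p(A)$ does not depend on $b^*$.

For $J\subseteq[N]$, let $E_J$ be the set of points of $E$ that lie in $K_a$ exactly for $a\in J$. Cut $E_J$ into pieces $E_{J,z}$, $z\in\{0,1\}^X$, of volumes $\Pr(\zeta=z)|E_J|$. For $x=(b,a,r)$, let $F_x$ be the union of the pieces with $a\in J$ and $z_x=1$, together with $P_{a,r}$ if $b=b^*$. Then $F_x\subseteq K_a$ and $|F_x|\ge(1-\gamma)\beta'|K_a|=\beta|K_a|$.

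By (2), a footprint of the hidden block loses volume $\gamma\kappa\theta_a|E\cap K_a|=|P_a|/R$ inside $E$. It regains exactly this amount from $P_{a,r}$, which meets no other footprint. Thus the $k$-wise information does not depend on $b^*$.

The hidden block has $NR\le n$ elements and covers $U\setminus E$, so $f(S^*)\ge2|U|/3$. For uniformly random $b^*$, the output $S$ meets the hidden block with probability at most $n/L\le|E|/|U|$. When it does not, $f(S)\le|E|$. Hence $\mathbb Ef(S)\le2|E|$ for some $b^*$. ∎

We apply this to the following family, which is constructed in the Appendix.

**Lemma II.5.** *Let $m\ge1$ and $w=2^{-m-2}$. There are affine functions $\ell_a:\mathbb R\to\mathbb R$, $a\in\{0,1\}^m$, such that:*

1. *$|\ell_a(s)-\ell_b(s)|\ge2w$ for $a\ne b$ and $-1\le s\le0$;*
2. *$\ell_a(1)\in2w\mathbb Z$;*
3. *the parallelograms $B_a=\{(s,y):0\le s\le1,\ |y-\ell_a(s)|\le w/2\}$ have a union of area at most $10/m$.*

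**Theorem II.6.** *For $\beta<1$ and all $d$, $k$ and $n$,*
$$\rho_{d,\beta}(k,n)\le \frac{C_\beta}{\log(2+n/k^2)}.$$

*Proof.* Let $\xi=(1-\beta)/2$ and $\beta'=1/(1+\xi)>\beta$. Take
$$K_a=\{(s,y):-\xi\le s\le1,\ |y-\ell_a(s)|\le w/2\}\times[0,1]^{d-2},$$
and let $E$ be the part of their union with $s\ge0$. Lemma II.5 gives $|E|\le10/m$ and $|U|\ge\xi2^mw=\xi/4$. Apply Proposition II.4 with the largest $m$ such that $2^m\lceil4k^2/(\beta'-\beta)\rceil\le n$. If no $m\ge1$ qualifies, then $n/k^2$ is bounded in terms of $\beta$ and the claim is trivial. ∎

These instances use the freedom to cut holes in the footprints. For pairwise information, exactly convex footprints already cause a loss.

**Proposition II.7.** *There are two families $(A_i)$ and $(B_i)$ of $N$ convex bodies of unit volume in $\mathbb R^d$, with $cn\le N\le n$, such that $|A_i\cap A_j|=|B_i\cap B_j|$ for all $i,j$, while*
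$$\Big|\bigcup A_i\Big|\ge cn,\qquad \Big|\bigcup B_i\Big|\le \frac{Cn}{\psi_d(n)}.$$
*For $d\ge3$, all the bodies are ellipsoids.*

*Proof.* In each case the bodies have a common volume, which we rescale to one at the end.

*Case 1 ($d\ge3$).* Let $D$ be the unit ball and $r=\lfloor n^{1/(d-1)}\rfloor$. For $a\in\mathbb R^{d-1}$, define the shear $M_a(y,t)=(y+ta,t)$. Its transpose is $M_a^{\mathsf T}(y,t)=(y,t+a\cdot y)$. For $a\in\{4,8,\dots,4r\}^{d-1}$, set
$$A_a=M_aD,\qquad B_a=M_a^{\mathsf T}D.$$
The volume $|D\cap MD|$ depends only on the singular values of $M$. Hence
$$|A_a\cap A_b|=|D\cap M_{b-a}D|=|D\cap M_{b-a}^{\mathsf T}D|=|B_a\cap B_b|.$$
The section of $A_a$ at height $t\ge1/2$ lies in an open unit ball centered at $ta$, so these parts of the $A_a$ are pairwise disjoint. All the $B_a$ lie in $[-1,1]^{d-1}\times[-Cr,Cr]$, and $r\le n/\psi_d(n)$.

*Case 2 ($d=2$).* Take $B_a$ from Lemma II.5 with $m=\lfloor\log n\rfloor$, and let
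$$A_a=\{(s,y):|s|\le1/2,\ |y-\tfrac12\ell_a(2s)|\le w/2\}.$$
Both have area $w$. By property 1, the halves of the $A_a$ with $s\le0$ have disjoint interiors. For $a\neq b$ let $\Delta=\ell_a-\ell_b$, where we may assume $\Delta(0)\ge2w$. Then
$$|B_a\cap B_b|=\int_0^1(w-|\Delta|)_+\,ds,\qquad |A_a\cap A_b|=\frac12\int_0^1\big(w-\tfrac12|\Delta|\big)_+\,ds.$$
By property 2, either $\Delta(1)\ge2w$, or $\Delta(1)=0$, or $\Delta(1)\le-2w$. In these three cases both expressions equal $0$, $w^2/(2|\Delta'|)$ and $w^2/|\Delta'|$, respectively. Property 3 bounds the union of the $B_a$ by $40Nw/m$. ∎

**Theorem II.8.** *For every $\beta\le1$, we have $\rho_{d,\beta}(2,n)\le C/\sqrt{\psi_d(n)}$. For $d\ge3$, this holds even when all footprints are ellipsoids.*

*Proof.* Place $L=\lceil\sqrt{\psi_d(n)}\rceil$ families far apart. One of them, chosen uniformly, is a translate of $(A_i)$, and the others are translates of $(B_i)$. The pairwise information does not depend on the choice. An algorithm therefore selects at most $n/L$ bodies of the hidden family in expectation. Its expected value is at most $n/L+LCn/\psi_d(n)$, whereas $f(S^*)\ge cn$. ∎

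## III. Pairwise Algorithm

We now analyze the pessimistic algorithm of [2]. With
$$\underline f(x|S)=f(x)-\sum_{y\in S}\big(f(x)-f(x|y)\big)=|F_x|-\sum_{y\in S}|F_x\cap F_y|,$$
it starts from $S_0=\emptyset$ and performs $\min\{n,|X|\}$ iterations of
$$x_i\in\arg\max_{x\in X\setminus S_{i-1}}\underline f(x|S_{i-1}),\qquad S_i=S_{i-1}\cup\{x_i\}.\tag{3}$$

### A. Second Moment Bounds

Let $\operatorname{wd}_u(K)$ be the width of $K$ in the unit direction $u$. We will repeatedly use John's theorem: a convex body in $\mathbb R^d$ contains an ellipsoid whose concentric $d$-fold dilate contains the body.

**Lemma III.1.** *For convex bodies $K,K'$ in $\mathbb R^d$ and every direction $u$,*
$$|K\cap K'|\le d\,|K|\,\frac{\operatorname{wd}_u(K')}{\operatorname{wd}_u(K)}.$$

*Proof.* The body $K$ contains the cones over any section orthogonal to $u$ with apexes at its extreme points in the directions $\pm u$. Each such section therefore has $(d-1)$-volume at most $d|K|/\operatorname{wd}_u(K)$. Integrate over the slab that contains $K'$. ∎

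**Definition III.2** (Second Moment Bound). For a finite family $(G_j)$ of sets of finite volume, let
$$Q(G_j)=\sup\Big\{\frac{(\int h)^2}{\int h^2}\ :\ h=\sum_jc_j\mathbf 1_{G_j},\ c_j\ge0,\ \int h>0\Big\},$$
with $Q=0$ if there is no such $h$.

**Lemma III.3.** *(i) If $t>0$ and $\int_{G_j}g\ge t|G_j|$ for all $j$, then $Q(G_j)\le t^{-2}\int g^2$.*

*(ii) If $G_j\subseteq K_j$ and $|G_j|\ge\gamma|K_j|$ for all $j$, then $Q(G_j)\ge\gamma^2Q(K_j)$.*

*Proof.* For (i), we have $t\int h\le\int gh\le\|g\|_2\|h\|_2$. For (ii), use the same coefficients $c_j$ for both families. ∎

The Cauchy–Schwarz inequality gives $Q(G_j)\le|\bigcup G_j|$. For convex bodies there is a converse.

**Theorem III.4.** *Any family of at most $n$ convex bodies in $\mathbb R^d$ satisfies*
$$\Big|\bigcup K_j\Big|\le C\,\psi_d(n)\,Q(K_j).$$

*Proof.* Let $U=\bigcup K_j$. Partition $U$ into measurable sets $P_j\subseteq K_j$, and put $e_j=|P_j|$. Discard the bodies with $|K_j|<|U|/(2n)$. The remaining ones have $\sum e_j\ge|U|/2$. Number them by nonincreasing diameter, and set
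$$h=\sum_j\frac{e_j}{|K_j|}\mathbf 1_{K_j},\qquad \tau_{ij}=\frac{|K_i\cap K_j|}{|K_j|}.$$
Then $\int h=\sum e_j$, and
$$\int h^2\le2\sum_i\frac{e_i}{|K_i|}\sum_{j\ge i}e_j\tau_{ij}.\tag{4}$$

Fix $i$. Let the John ellipsoid of $K_i$ have semi-axes $a_1\ge\dots\ge a_d$ in directions $u_1,\dots,u_d$. Suppose that $j\ge i$ and $\tau_{ij}\ge\tau>0$. Lemma III.1 gives $\operatorname{wd}_{u_l}(K_j)\le2d^2a_l/\tau$ for every $l$. The ordering by diameter gives the better bound $\operatorname{wd}_{u_1}(K_j)\le2da_1$ in the longest direction.

All such $K_j$ meet $K_i$, so they lie in one box with half-sides $3da_1$ and $3d^2a_l/\tau$ for $l\ge2$. The sets $P_j$ are disjoint, and $|U|\le2n|K_i|$. Hence
$$\sum_{j\ge i,\ \tau_{ij}\ge\tau}e_j\le|K_i|\min\{C\tau^{1-d},2n\}.$$
Integrating over $0<\tau\le1$ gives $\sum_{j\ge i}e_j\tau_{ij}\le C\psi_d(n)|K_i|$. By (4), $\int h^2\le C\psi_d(n)\int h$. Since $\int h\ge|U|/2$, the result follows. ∎

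### B. Pessimistic Algorithm Approximation Performance

The estimates $\Delta_i=\underline f(x_i|S_{i-1})$ are nonincreasing in $i$. Let $m$ be the last iteration with $\Delta_m\ge0$, and define
$$\Lambda=\frac13\sum_{i\le m}f(x_i).$$
This number is computed from pairwise information and serves as a post-hoc certificate.

**Theorem III.5.** *For $\beta$-convex footprints in $\mathbb R^d$, the output $S$ of the pessimistic algorithm satisfies*
$$\Lambda\le f(S)\le f(S^*)\le C\beta^{-2}\psi_d(n)\,\Lambda.$$

*Proof.* Let $g=\sum_{i\le m}\mathbf 1_{F_{x_i}}$, so that $\int g=3\Lambda$. We have
$$0\le\sum_{i\le m}\Delta_i=\int g-\frac12\int g(g-1),$$
and therefore $\int g^2\le9\Lambda$. By Cauchy–Schwarz, $9\Lambda^2\le f(S_m)\int g^2$, which gives $\Lambda\le f(S_m)\le f(S)$.

Let $Y$ be the set of $y\in S^*$ with $\int_{F_y}g\ge|F_y|/2$. Theorem III.4 and Lemma III.3 give
$$f(Y)\le C\psi_d(n)\,Q(K_y:y\in Y)\le C\beta^{-2}\psi_d(n)\,Q(F_y:y\in Y)\le36\,C\beta^{-2}\psi_d(n)\Lambda.$$

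Now suppose that $y\in S^*\setminus Y$. Then $y\notin S_m$ and $\underline f(y|S_m)>f(y)/2>0$. This forces $m=n$, since otherwise there would be a further iteration with $\Delta_{m+1}>0$. By the greedy choice, $f(y)\le2\Delta_i$ for every $i\le n$. Consequently,
$$f(S^*\setminus Y)\le2\sum_{i\le n}\Delta_i\le6\Lambda.$$
Adding the two bounds completes the proof. ∎

**Remark III.6.** If the $K_x$ are balls of arbitrary radii, Vitali's covering lemma selects disjoint balls carrying a $3^{-d}$ fraction of any union. Theorem III.4 then holds with $3^d$ in place of $C\psi_d(n)$. The pessimistic algorithm thus has a constant ratio for fixed $d$ and $\beta$, whatever the curvature. This covers the disk examples of [2].

### C. Tightness of Bounds

Theorems II.6 and III.5 together determine the optimal ratio in the plane.

**Corollary III.7.** *Fix $0<\beta<1$ and $\varepsilon>0$. For $2\le k\le n^{1/2-\varepsilon}$,*
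$$\rho_{2,\beta}(k,n)=\Theta(1/\log n),$$
*and the pessimistic algorithm attains this order using only pairwise information.*

The exponent $1/2$ cannot be increased. For $k\ge C\sqrt n$, the value of every feasible set is determined up to a constant factor [8], so exhaustive search has a constant ratio.

**Corollary III.8.** *Fix $d$ and $0<\beta\le1$. The worst-case ratio of the pessimistic algorithm is $\Theta(1/\psi_d(n))$. The best factor within which $f(S^*)$ can be estimated from pairwise information is $\Theta(\psi_d(n))$.*

*Proof.* Theorem III.5 gives both guarantees. The two families of Proposition II.7 have the same pairwise information, and their optimal values differ by a factor of at least $c\psi_d(n)$. This proves the second claim.

For the first, add to each family $n$ balls of volume $1/n$, disjoint from everything else. Call the resulting objectives $f_A$ and $f_B$. The algorithm runs identically on both. An unused ball always has a positive estimate, so $m=n$. Hence
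$$f_A(S)\le3\Lambda\le3f_B(S)\le Cn/\psi_d(n),$$
while the optimum of $f_A$ is at least $cn$. ∎

## IV. Extension to 3-wise Information in Three Dimensions

By Theorem II.8, every pairwise algorithm in $\mathbb R^3$ loses a factor of order at least $n^{1/4}$. We now show that one more element per query removes the polynomial loss.

### A. Least-Squares Algorithm

For $x\in X$ and $S\subseteq X$, define
$$\omega(x|S)=\max_{c\in\mathbb R^S}\int_{F_x}(2h-h^2),\qquad h=\sum_{y\in S}c_y\mathbf 1_{F_y}.$$
The coefficients of this quadratic program are volumes of intersections of at most three footprints. The integrand is at most one and vanishes off $\bigcup_{y\in S}F_y$. Using this, and optimizing over scalar multiples of $h$, we obtain for every $J\subseteq S$
$$Q(F_x\cap F_y:y\in J)\le\omega(x|S)\le\Big|F_x\cap\bigcup_{y\in S}F_y\Big|.\tag{5}$$
In particular, $f(x)-\omega(x|S)$ is an optimistic estimate of $f(x|S)$.

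**Algorithm 1** (Least-Squares Selection with threshold $\lambda$).

1. Set $S\leftarrow\emptyset$ and sort $X$ by nonincreasing $f(x)$.
2. Examine the elements in this order. Add $x$ to $S$ if $\omega(x|S)<\lambda f(x)$, and reject it otherwise.
3. Return $S$ once $|S|=n$ or every element has been examined.

**Theorem IV.1.** *For every $\varepsilon>0$ there is an $\eta>0$ such that, for $\beta$-convex footprints in $\mathbb R^3$, Algorithm 1 with $\lambda=n^{-\eta}$ returns a set $S$ with*
$$f(S)\ge c_{\varepsilon,\beta}\,n^{-\varepsilon}f(S^*).$$

### B. Approximation Performance

We must show that the rejected footprints add little volume, and that the selected footprints overlap little. Both steps use the following estimate, which the Appendix derives from [18]. It places no restriction on the sizes or aspect ratios of the bodies.

**Proposition IV.2.** *For every $\varepsilon>0$ there are $C_\varepsilon$ and $p\ge1$ with the following property. If $0<\lambda\le1$, and at most $n$ convex bodies $K_i\subset\mathbb R^3$ satisfy $|E\cap K_i|\ge\lambda|K_i|$ for a measurable set $E$, then*
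$$\Big|\bigcup K_i\Big|\le C_\varepsilon\,n^\varepsilon\lambda^{-p}|E|.$$

The next lemma is where triples are used. Inside a fixed body, the traces of bodies that are at least as thick behave like planar sets, so the logarithmic case of Theorem III.4 applies to them.

**Lemma IV.3.** *Fix $\beta,\eta>0$, and let $n$ be sufficiently large in terms of $\beta$ and $\eta$. Let $S=\{x_1,\dots,x_N\}$, $N\le n$, have $\beta$-convex footprints in $\mathbb R^3$, and suppose that $\omega(x_i|\{x_1,\dots,x_{i-1}\})<n^{-\eta}f(x_i)$ for all $i$. Then*
$$\sum_if(x_i)\le C\log n\cdot f(S).$$

*Proof.* Write $F_i=F_{x_i}$. By John's theorem, we can choose an ellipsoid $K_i$ whose concentric half-size copy contains $F_i$, with $|F_i|\ge b|K_i|$ for $b=\beta/216$. Let $w_i$ be its shortest semi-axis. Every point of $F_i$ is the center of a ball of radius $w_i/2$ contained in $K_i$.

Color $i$ by $\lfloor\log w_i\rfloor$ modulo $\lceil2\log n\rceil+1$. If $i$ and $j$ have the same color, then
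$$w_j>w_i/2\quad\text{or}\quad w_j\le w_i/n^2.\tag{6}$$
It suffices to show that each color class satisfies $\sum|F_i|\le2|\bigcup F_i|$. Suppose that one does not. Let $I$ be an inclusion-minimal subset of that class with
$$V:=\sum_{i\in I}|F_i|>2\Big|\bigcup_{i\in I}F_i\Big|.$$
By minimality, every subfamily of $I$, including $I$ itself, satisfies $\sum|F_i|\le3|\bigcup F_i|$.

*Step 1: Choosing a footprint.* Let $M=n^{\eta/4}$, and let $H$ be the set of points that lie in more than $M$ of the ellipsoids $K_j$, $j\in I$. Then $|H|\le V/(bM)$. Call $i\in I$ *heavy* if $|H\cap K_i|\ge|K_i|/\log^2n$. Proposition IV.2 with $\varepsilon=\eta/8$ gives, for large $n$,
$$\sum_{i\text{ heavy}}|F_i|\le3\Big|\bigcup_{i\text{ heavy}}K_i\Big|\le 3C_{\eta/8}\,n^{\eta/8}(\log n)^{2p}\frac V{bM}\le\frac V6.$$
On the other hand,
$$\sum_{i\in I}\Big|F_i\cap\bigcup_{j\in I,\,j<i}F_j\Big|=V-\Big|\bigcup_{i\in I}F_i\Big|>\frac V2.$$
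So there is an $i\in I$, not heavy, for which the sets $G_j=F_i\cap F_j$ with $j\in I$ and $j<i$ cover at least a third of $F_i$. Fix this $i$. Consider only those $j$ for which $G_j$ is nonempty, and put $L_j=K_i\cap K_j$.

*Step 2: Reduction to the plane.* If $w_j\le w_i/n^2$, then Lemma III.1 along the shortest axis of $K_j$ gives $|L_j|\le3|K_i|/n^2$. Discard these indices, losing volume at most $3|K_i|/n$.

By (6), every remaining $L_j$ contains a ball of radius $w_i/4$. Let $\operatorname{pr}$ be the projection along the shortest axis of $K_i$. Then $L_j$ lies in the cylinder $Z_j=\operatorname{pr}(L_j)\times W$, where $W$ is a fixed interval of length $2w_i$. The length of the chord of $L_j$ over a point of $\operatorname{pr}(L_j)$ is a concave function with maximum at least $w_i/2$. Comparison with a cone gives $|L_j|\ge|Z_j|/12$.

Apply Theorem III.4 with $d=2$ to the projections, and then Lemma III.3(ii). For every set $J$ of remaining indices, we obtain
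$$\Big|\bigcup_{j\in J}L_j\Big|\le C\log n\cdot Q(L_j:j\in J).\tag{7}$$

*Step 3: Discarding two more types.* First consider the indices with $|L_j\cap H|\ge|L_j|/2$. By Lemma III.3(i) with $g=\mathbf 1_{H\cap K_i}$, these $L_j$ have $Q\le4|K_i|/\log^2n$. By (7), their union has volume at most $C|K_i|/\log n$. Discard them.

The other indices satisfy
$$\sum|L_j|\le2\sum|L_j\setminus H|\le2M|K_i|.$$
Let $\gamma=1/(M\log n)$, and discard those with $|G_j|<\gamma|L_j|$. The corresponding $G_j$ have total volume at most $2|K_i|/\log n$.

*Step 4: Contradiction.* Let $J$ be the set of surviving indices. Since $|K_i|\le|F_i|/b$, the sets $G_j$, $j\in J$, still cover a quarter of $F_i$ when $n$ is large. By (5), Lemma III.3(ii) and (7),
$$\omega(x_i|\{x_1,\dots,x_{i-1}\})\ge Q(G_j:j\in J)\ge\gamma^2Q(L_j:j\in J)\ge\frac{c\,n^{-\eta/2}}{\log^3n}|F_i|.$$
For large $n$ this exceeds $n^{-\eta}f(x_i)$, contrary to the hypothesis. ∎

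*Proof of Theorem IV.1.* Let $p$ be given by Proposition IV.2 for $\varepsilon/2$, and set $\eta=\varepsilon/(2p)$. The algorithm always selects a largest footprint, so $f(S)\ge f(S^*)/n$. We may therefore assume that $n$ is large.

Let $E=\bigcup_{x\in S}F_x$. By (5), every examined $y\in S^*$, whether selected or rejected, satisfies $|E\cap K_y|\ge\beta n^{-\eta}|K_y|$. By Proposition IV.2, these elements together have value at most $C_{\varepsilon/2}\,\beta^{-p}n^\varepsilon f(S)$.

If some element of $S^*$ was not examined, then $|S|=n$, and every unexamined footprint is no larger than any selected one. The unexamined elements of $S^*$ thus have value at most $\sum_{x\in S}f(x)$. By Lemma IV.3, this is at most $C\log n\cdot f(S)$. ∎

Combining Theorems II.8, III.5 and IV.1 with the example for $k=1$ gives the following.

**Corollary IV.4.** *Fix $0<\beta\le1$. The least $k$ for which $\rho_{d,\beta}(k,n)\ge n^{-o(1)}$ is $k=2$ when $d=2$, and $k=3$ when $d=3$.*

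**Remark IV.5** (On the Kakeya Estimate). An input of this kind cannot be avoided. Suppose that $\rho_{d,\beta}(k,n)\ge n^{-o(1)}$ for some fixed $d$, $k$ and $\beta<2^{-d}$. Let $T_1,\dots,T_N$ be convex bodies, and let $2T_a$ be a twofold dilate of $T_a$ about one of its points. Proposition II.4 with $K_a=2T_a$, $E=\bigcup T_a$ and $\beta'=2^{-d}$ gives
$$\Big|\bigcup2T_a\Big|\le N^{o(1)}\Big|\bigcup T_a\Big|.$$
For families of $\delta^{-O(1)}$ tubes of radius $\delta$, this is the tube doubling conjecture in $\mathbb R^d$; see [18, Section 1.6].

## V. Time Complexity

We count arithmetic operations and treat each query as one operation. The pessimistic algorithm takes time $O(|X|\,n)$ with the recursive update given in [2], and $\Lambda$ is computed along the way.

For Algorithm 1, we have $\omega(x|S)=v^{\mathsf T}G^{+}v$, where $v_y=|F_x\cap F_y|$, $G_{yz}=|F_x\cap F_y\cap F_z|$, and $G^+$ is the pseudoinverse. Each candidate requires $O(n^2)$ queries and one linear system of order at most $n$. The total time is $O(|X|\,n^3+|X|\log|X|)$. Neither algorithm needs to know $\beta$ or the bodies $K_x$.

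## VI. Conclusions and Future Work

We have shown that near-convexity of the footprints can replace curvature assumptions in coverage maximization with limited function access. In the plane, pairwise information loses only a logarithmic factor. For $\beta<1$, queries of size up to $n^{1/2-\varepsilon}$ do not reduce the order of this loss. In three dimensions, pairs lose a polynomial factor and triples do not.

Three questions are not settled here. For exactly convex planar footprints, the optimal pairwise ratio lies between the orders $1/\log n$ and $1/\sqrt{\log n}$. For $d\ge3$, we have determined the exponent of the optimal pairwise ratio only within a factor of two. Finally, we do not know whether any fixed query size avoids a polynomial loss when $d\ge4$.

## References

[1] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

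[2] A. Downie, B. Gharesifard, and S. L. Smith, "Submodular maximization with limited function access," arXiv:2201.00724, 2022.

[3] A. Downie, B. Gharesifard, and S. L. Smith, "Optimistic greedy strategies for partially known submodular functions," *IEEE CDC*, 2022.

[4] M. Corah and N. Michael, "Distributed submodular maximization on partition matroids for planning on large sensor networks," *IEEE CDC*, 2018.

[5] U. Feige and M. Tennenholtz, "Optimization with uniform size queries," *Algorithmica*, vol. 78, 2017.

[6] E. Balkanski, A. Rubinstein, and Y. Singer, "The limitations of optimization from samples," *STOC*, 2017.

[7] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160, 2026.

[8] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[9] D. Q. Naiman and H. P. Wynn, "Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics," *Ann. Statist.*, vol. 20, 1992.

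[10] A. Shelley and D. Tartakovsky, "Union of translates of a convex body," arXiv:2610.25841, 2026.

[11] S. Gallot, "A bound for the maximum of a number of random variables," *J. Appl. Probab.*, vol. 3, 1966.

[12] E. G. Kounias, "Bounds for the probability of a union, with applications," *Ann. Math. Statist.*, vol. 39, 1968.

[13] A. Córdoba and R. Fefferman, "A geometric proof of the strong maximal theorem," *Ann. of Math.*, vol. 102, 1975.

[14] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[15] N. H. Katz, "Maximal operators over arbitrary sets of directions," *Duke Math. J.*, vol. 97, 1999.

[16] F. Di Plinio and I. Parissis, "Maximal directional operators along algebraic varieties," arXiv:1807.08255, 2018.

[17] U. Keich, "On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

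[18] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions," arXiv:2502.17655, 2025.

[19] T. Wolff, "An improved bound for Kakeya type maximal functions," *Rev. Mat. Iberoam.*, vol. 11, 1995.

[20] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

## Appendix

### Proof of Lemma II.5

Let $s_j=(j/m)^2$ for $0\le j\le m$, and define
$$\ell_a^0(s)=\sum_{j=1}^ma_j2^{-j}\Big(1-\frac s{s_j}\Big),\qquad \ell_a(s)=\ell_a^0(s)+r_as.$$
Choose $|r_a|\le w$ so that property 2 holds.

For $s\le0$, the factors $1-s/s_j$ are at least one and nonincreasing in $j$. If $a$ and $b$ first differ at index $j$, then
$$|\ell^0_a(s)-\ell^0_b(s)|\ge2^{-j}-\sum_{i=j+1}^m2^{-i}=4w.$$
For $s\ge-1$, the corrections change this difference by at most $2w$. This proves property 1.

Now let $s_j\le s\le s_{j+1}$ with $0\le j<m$. For $i>j$,
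$$0\le1-\frac s{s_i}\le1-\frac{j^2}{i^2}\le\frac{2(i-j)}{j+1}.$$
Once $a_1,\dots,a_j$ are fixed, $\ell_a^0(s)$ is therefore confined to an interval of length $2^{-j}\cdot4/(j+1)$. The section of $\bigcup B_a$ at $s$ has length at most $4/(j+1)+3w2^j$. Since $s_{j+1}-s_j\le2(j+1)/m^2\le2/m$, the area is at most $8/m+6w2^m/m\le10/m$. ∎

### Proof of Proposition IV.2

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. We use the following result.

**Theorem A.1** (Wang and Zahl [18, Theorem 1.2]). *For every $\varepsilon>0$ there are $p>1$ and $\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball of $\mathbb R^3$, such that every $a\times b\times2$ rectangular prism contains at most $100ab\delta^{-2}$ of them. If $Y(T)\subseteq T$ is measurable and $|Y(T)|\ge\lambda|T|$ for each $T\in\mathbb T$, then*
$$\Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\ge\delta^\varepsilon\lambda^p\sum_{T\in\mathbb T}|T|.$$

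We may assume $\delta_0\le1/10$. Below, constants may depend on $\varepsilon$. Step 1 is the standard passage from non-clustering conditions to Nikodym-type estimates, as in [19]. Step 3 uses the ball-growing method of [20].

*Step 1: Tubes.* Let $\delta\le\delta_0$. Let $\Omega$ be the set of endpoints $z$ of unit segments whose $\delta$-neighborhood $T_z$ satisfies $|E\cap T_z|\ge\lambda|T_z|$. We claim that, in outer measure,
$$|\Omega|\le C\delta^{-\varepsilon}\lambda^{-p}|E|.\tag{8}$$

Fix one segment for each $z\in\Omega$. Label $z$ by the cube of a $\frac14$-grid that contains the midpoint of its segment, and by a coordinate axis along which the segment has extent at least $1/\sqrt3$. Consider one label and call its axis vertical. All tubes with this label lie in the unit ball $D$ about the center of the cube.

Select one point with this label from each cube of a $\delta$-grid that contains such a point. Divide the selected points according to their horizontal layer, and according to their two horizontal grid indices modulo three. This gives $O(1/\delta)$ classes.

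Within a class, the tubes meet the middle plane of the layer in sets that contain pairwise disjoint disks of radius $\sqrt3\delta/2$. Each tube also reaches distance at least $1/2$ from that plane. A convex set containing $N\ge1$ of the tubes therefore contains a cone of volume at least $\pi N\delta^2/8$. An $a\times b\times2$ prism thus contains at most $6ab\delta^{-2}$ of them.

By Theorem A.1 with $Y(T)=E\cap T$, each class has at most $\delta^{-2-\varepsilon}\lambda^{-p}|E\cap D|$ points. Multiply by $\delta^3$ and sum over classes and labels. The balls $D$ have bounded overlap, so (8) follows.

*Step 2: Bodies at one scale.* Suppose that the $K_i$ lie in the unit ball and have volume at least $\sigma\in(0,1]$. We claim that for every $\varepsilon>0$ there are $C$ and $p$ such that
$$\Big|\bigcup K_i\Big|\le C\sigma^{-\varepsilon}\lambda^{-p}|E|.\tag{9}$$

Let $K$ be one of the bodies. By John's theorem, it contains a ball of radius $\sigma/20$. Put $\delta=c_0\lambda\sigma$ with $c_0=\min\{1/20,\delta_0/4\}$. The $\delta$-neighborhood $K^+$ of $K$ lies in a translate of $2K$, so $|K^+|\le8|K|$. Let $\varphi(y)$ be the fraction of the ball of radius $\delta$ about $y$ that is occupied by $E$. Then $\int_{K^+}\varphi\ge|E\cap K|\ge\lambda|K|$.

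Fix $z\in K$ and use polar coordinates about $z$. Let $R(u)\le3$ be the radial function of $K^+$. Directions with $R(u)<\lambda\sigma/4$ contribute at most $\lambda|K|/2$ to the integral. The other directions therefore contribute at least $\lambda|K^+|/16$. For one of them,
$$R^2\int_0^R\varphi(z+ru)\,dr\ge\int_0^R\varphi(z+ru)\,r^2\,dr\ge\frac{\lambda R^3}{48}.$$

Let $\ell$ be the power of two in $[R,2R)$, and let $T$ be the $\delta$-neighborhood of the segment $[z,z+\ell u]$. A line meets a ball of radius $\delta$ in length at most $2\delta$. Hence
$$\frac{\lambda\ell}{96}\le\int_0^\ell\varphi(z+ru)\,dr\le\frac{3|E\cap T|}{2\pi\delta^2}.$$
Since $|T|\le3\pi\delta^2\ell$, we obtain $|E\cap T|\ge\lambda|T|/432$.

There are $O(\log(2/(\lambda\sigma)))$ possible values of $\ell$, and each satisfies $c_0\lambda\sigma/4\le\delta/\ell\le\delta_0$. Apply (8) after scaling by $1/\ell$, and sum over $\ell$. This bounds $|\bigcup K_i|$ by $C(\lambda\sigma)^{-2\varepsilon}\lambda^{-p}|E|$. Since $\varepsilon$ is arbitrary, (9) follows.

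*Step 3: Arbitrary bodies.* Let $U=\bigcup K_i$, and partition $U$ into measurable sets $P_i\subseteq K_i$. Give $i$ the weight $|P_i|$, and keep only the indices of weight at least $|U|/(2n)$. Their total weight is at least $|U|/2$. Form a graph on them by joining $i$ and $j$ when
$$|K_i\cap K_j|\ge\tau|U|,\qquad \tau=\frac\lambda{4n^2}.$$

Let $q=\lceil2/\varepsilon\rceil$ and pick a vertex. For some $r<q$, the graph ball of radius $r+1$ about it has at most $(2n)^{1/q}$ times the weight of the ball of radius $r$. Otherwise the ball of radius $q$ would weigh more than $|U|$. Declare the ball of radius $r$ a *cluster*, delete the ball of radius $r+1$, and repeat in the remaining graph.

No edge joins two different clusters. If $U_\alpha$ is the union of the bodies in cluster $\alpha$, then
$$|U|\le2(2n)^{1/q}\sum_\alpha|U_\alpha|.\tag{10}$$
The sets $E_\alpha=(E\cap U_\alpha)\setminus\bigcup_{\alpha'\ne\alpha}U_{\alpha'}$ are disjoint subsets of $E$. For $i$ in cluster $\alpha$,
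$$|E_\alpha\cap K_i|\ge\lambda|K_i|-n\tau|U|\ge\lambda|K_i|/2.$$

Fix a cluster. Apply an affine map that places its central body between concentric balls of radii one and three. This preserves ratios of volumes, so every body in the cluster now has volume at least $1/n$. By Lemma III.1, the diameters of adjacent bodies differ by a factor of at most $3/\tau$. The whole cluster therefore lies in a ball of radius $6(3/\tau)^q$.

After rescaling this ball to the unit ball, (9) applies with
$$\sigma^{-1}=216\,n\,(12n^2/\lambda)^{3q}.$$
Using (9) with the exponent $\varepsilon/(12q+2)$ gives $|U_\alpha|\le Cn^{\varepsilon/2}\lambda^{-p}|E_\alpha|$ for some $C$ and $p$ depending only on $\varepsilon$. Substituting into (10) completes the proof. ∎
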